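\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{defin}[Thm]{Definition}
\newtheorem{alg}[Thm]{Algorithm}
\newtheorem{expl}[Thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Which sets guarantee norm convergence]{The best approximation tuple in Hilbert space: which sets guarantee norm convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Censor and Reem proved that their algorithm for the best approximation tuple problem converges when the space is finite-dimensional, the sets are bounded, and the satellite sets are strictly convex and disjoint from the pivot set. Keeping their other hypotheses and excluding one-point satellites, we determine which assumptions on the satellites alone, or on the pivot alone, can replace finite dimension. Given satellites guarantee norm convergence exactly when they have no common asymptotically flat direction at the projections of any exterior point. If they have one, there is a pivot on which the iteration with exact projections stays away from the solution, from \emph{every} other starting point of the pivot and for all relaxation parameters in $[0,1]$; its Ces\`aro means do not converge in norm to the solution either. With two or more satellites, a given pivot guarantees norm convergence exactly when it is compact. We also find the exact scope of the Cheney--Goldstein theorem: a closed convex set makes alternating projections converge in norm, with every closed convex partner to which its distance is attained, if and only if each of its boundary points is a point of weak-to-norm sequential continuity.
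\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and contributions}
A best approximation pair for two closed convex subsets of a real Hilbert space $X$ consists of a point of each set, at the least possible distance from each other. Cheney and Goldstein \cite{CG} showed that alternating projections converge in norm to such a pair when one of the sets is compact. Uniform convexity can replace compactness \cite{GPR}, and further sufficient conditions appear in \cite{BB}. Some condition is needed: Hundal \cite{Hundal} constructed a hyperplane and a cone for which the convergence is only weak. His example was simplified in \cite{MR,Kopecka} and adapted to other methods in \cite{BMR,BLW}. Recently Bauschke and Tung \cite{BT1,BT2} showed that the Ces\`aro means can also fail to converge in norm.

Censor and Reem \cite{CR} extended the problem to $m+1$ sets. Their best approximation tuple (BAT) problem asks for a point of a \emph{pivot} $\Omega_{m+1}$ which minimizes a weighted sum of the squared distances to \emph{satellites} $\Omega_1,\dots,\Omega_m$. They prove that their algorithm converges if $X$ is finite-dimensional, the sets are bounded, and the satellites are strictly convex and do not meet the pivot. The main ingredient of their proof is valid in any Hilbert space: strict convexity forces the iteration map to shorten every nonzero distance in the pivot. Since Hundal's sets are far from being strictly convex, one may hope that their theorem holds in any Hilbert space too.

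We show that it does not, and we find out exactly what has to be assumed about the satellites alone, or about the pivot alone, to restore it. In the first two items below we keep the other hypotheses of \cite{CR} and exclude one-point satellites.

\begin{enumerate}[(1)]
\item \emph{Prescribed satellites.} The algorithm always converges weakly. Norm convergence is guaranteed if and only if no point outside the satellites is \emph{flat} in the sense of Definition \ref{def:flat}. Near any flat point we construct a pivot on which the iteration with exact projections stays at a positive distance from the solution unless it starts there. One pivot serves for all relaxation parameters in $[0,1]$, and it defeats the Ces\`aro means as well.

\item \emph{A prescribed pivot.} For $m=1$, norm convergence is guaranteed if and only if every support point of the pivot is a point of weak-to-norm continuity. For $m\geq2$ it is guaranteed if and only if the pivot is compact. Thus an infinite-dimensional ball is a safe pivot for pairs but not for triples.

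\item \emph{Alternating projections.} A closed convex set $S$ guarantees norm convergence, with every closed convex partner to which its distance is attained, if and only if every boundary point of $S$ is a point of weak-to-norm continuity. For partners disjoint from $S$, support points take the place of boundary points.
\end{enumerate}

The sufficiency parts follow from standard arguments of Kadec--Klee type. Our contribution is the necessity, and the fact that the failure can occur at all nontrivial starting points at once.

The construction uses a chain of vectors which turns slowly through infinitely many dimensions. This idea goes back to Genel and Lindenstrauss \cite{GL}, Baillon \cite{Baillon} and Hundal \cite{Hundal}, and the device of lifting the chain to rapidly decreasing heights is Hundal's. Because some of our sets are prescribed, we cannot compute the iterates. We use only that a step does not move away from feasible points with a smaller objective value, which is the principle behind self-contracted curves \cite{DLS}. A sequence of Lyapunov functions (Lemma \ref{lem:barrier}) turns this principle into a \emph{lower} bound on the distance to the solution.

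\subsection{Paper layout}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} states the problem, the algorithm and the results, and compares them with earlier work. Section \ref{sec:aux} contains the geometric lemmas, and Section \ref{sec:proofs} contains the proofs of the results.

\section{Preliminaries}\label{sec:prelim}
Throughout, $X\neq\{0\}$ is a real Hilbert space, $B[x,r]$ is the closed ball with center $x$ and radius $r$, and $\wto$ denotes weak convergence. The facts in this section are standard; see \cite{BC}.

Let $S\subseteq X$ be nonempty, closed and convex, with distance function $d(\cdot,S)$ and orthogonal projection $P_S$. For all $x\in X$ and $y\in S$,
\begin{equation}\label{eq:Kol}
\ip{x-P_Sx}{y-P_Sx}\leq0,\qquad \|P_Sx-y\|^2\leq\|x-y\|^2-d(x,S)^2 .
\end{equation}
Both $P_S$ and $\Id-P_S$ are nonexpansive, the latter is the gradient of the convex function $\frac12d(\cdot,S)^2$, and $P_S$ is constant on the segment $[x,P_Sx]$. Bounded closed convex sets are weakly compact, and continuous convex functions are weakly lower semicontinuous.

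The set $S$ is \emph{strictly convex} if the open segment between any two distinct points of $S$ lies in $\Int S$. A point $y\in S$ is a \emph{support point} if some nonzero continuous linear functional attains its maximum over $S$ at $y$; equivalently, $y=P_Sx$ for some $x\notin S$. It is a \emph{point of continuity} of $S$ if every sequence in $S$ which converges weakly to $y$ converges in norm.

A \emph{positive weight vector} is a finite list of positive numbers with sum $1$. A \emph{steering sequence} is a sequence $(\tau_t)_{t\geq0}$ in $(0,1)$ with $\tau_t\to0$, $\sum\tau_t=\infty$ and $\sum|\tau_{t+1}-\tau_t|<\infty$.

We shall twice use the following observation. If $u_n\wto0$, $\|u_n\|\to1$, and $Z$ is a finite-dimensional subspace, then $P_Zu_n\to0$, and so
\begin{equation}\label{eq:orth}
d\bigl(u_n,\{e\in Z^\perp:\|e\|=1\}\bigr)\to0 .
\end{equation}

\section{The best approximation tuple problem in Hilbert space}\label{sec:main}

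\subsection{Problem formulation}
Fix $m\geq1$ and a positive weight vector $(\beta_i)_{i=1}^m$. The satellites $\Omega_1,\dots,\Omega_m$ and the pivot $\Omega_{m+1}$ are always nonempty, closed and convex, and $P_i:=P_{\Omega_i}$. A \emph{solution} is a minimizer over $\Omega_{m+1}$ of
\[
\Phi(x):=\frac12\sum_{i=1}^m\beta_i\,d(x,\Omega_i)^2 .
\]
A solution $x^*$ determines the BAT $(P_1x^*,\dots,P_mx^*,x^*)$. The function $\Phi$ is convex, and $\nabla\Phi=\Id-\sum_i\beta_iP_i$ is nonexpansive. In particular, $\Phi$ is Lipschitz on bounded sets.

\begin{defin}\label{def:flat}
A point $x\in X$ is \emph{flat}, relative to the satellites, if $x\notin\Int\bigcap_{i=1}^m\Omega_i$ and there is a sequence $u_n\wto0$ with $\|u_n\|\not\to0$ such that
\begin{equation}\label{eq:flat}
d(P_ix+u_n,\Omega_i)\to0\qquad\text{for all }i\in\{1,\dots,m\}.
\end{equation}
\end{defin}

Strict convexity is used in \cite[Lemmas 4.3 and 4.4]{CR} to rule out rectangles with vertices $x$, $x+u$, $P_i(x+u)$, $P_ix$. At a flat point outside the satellites such rectangles exist asymptotically, for all the satellites at once (see Lemma \ref{lem:rect}). There are no flat points in finite dimension.

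\subsection{The algorithm}

\begin{alg}[{\cite[Algorithm 3.3]{CR}}]\label{alg:CR}
Each satellite is given as an intersection $\Omega_i=\bigcap_{j=1}^{m_i}\Omega_{i,j}$ of closed convex sets, together with a positive weight vector $(w_{i,j})_j$ and a steering sequence $(\tau_{i,t})_t$. Let $\wh P_{i,k}x:=y^{k+1}$, where $(y^t)$ is the iteration anchored at $x$ (see \cite[Definition 19]{CMR}):
\[
y^0:=x,\qquad y^{t+1}:=\tau_{i,t}x+(1-\tau_{i,t})\sum_{j=1}^{m_i}w_{i,j}P_{\Omega_{i,j}}y^t .
\]
Given $x^0$ and $\lambda_k,\gamma_k\in(0,1]$, put
\[
x^{k+1}:=(1-\lambda_k)x^k+\lambda_kP_{m+1}\Bigl((1-\gamma_k)x^k+\gamma_k\sum_{i=1}^m\beta_i\wh P_{i,k}x^k\Bigr).
\]
\end{alg}

We call the data of the algorithm \emph{admissible} if
\begin{itemize}
\item the pivot and all the sets $\Omega_{i,j}$ are bounded;
\item every satellite is strictly convex, has more than one point, and is disjoint from the pivot;
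\item $(\lambda_k)$ and $(\gamma_k)$ have positive limits, and $x^0\in\Omega_{m+1}$.
\end{itemize}
These are the convergence hypotheses of \cite[Theorem 3.5]{CR}, with finite dimension omitted and one-point satellites excluded. By the first part of that theorem, which holds in every Hilbert space, admissible data have exactly one solution.

The version with exact projections uses the maps
\[
G_{\lambda,\gamma}(x):=(1-\lambda)x+\lambda P_{m+1}\bigl(x-\gamma\nabla\Phi(x)\bigr).
\]

\begin{defin}
An \emph{orbit} is a sequence with $x^0\in\Omega_{m+1}$ and $x^{k+1}=G_{\lambda_k,\gamma_k}(x^k)$, where $\lambda_k,\gamma_k\in[0,1]$ are arbitrary. Suppose that there is a unique solution $x^*$. A point $x^0\in\Omega_{m+1}$ is \emph{trapped} if there is $\delta>0$ such that every orbit starting at $x^0$ satisfies $\|x^k-x^*\|\geq\delta$ for all $k$.
\end{defin}

\begin{remark}\label{rem:orbit}
For $m=1$ and $\lambda_k=\gamma_k=1$, orbits are sequences of alternating projections. Algorithm \ref{alg:CR} with $x^0\in\Omega_{m+1}$ also generates an orbit if all $m_i=1$ and the satellites share one steering sequence $(\tau_t)$. Indeed, $P_i$ is constant on $[x,P_ix]$, so $\wh P_{i,k}=\tau_k\Id+(1-\tau_k)P_i$ and $x^{k+1}=G_{\lambda_k,(1-\tau_k)\gamma_k}(x^k)$. Our counterexamples for Algorithm \ref{alg:CR} are of this form.
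\end{remark}

\subsection{The main theorems}

\begin{Thm}\label{thm:point}
\begin{enumerate}[(i)]
\item Let $(x^k)$ be generated by Algorithm \ref{alg:CR} with admissible data, or let it be an orbit with $\liminf\lambda_k\gamma_k>0$ for a problem which has a solution. Then $(x^k)$ converges weakly to a solution $x^*$. If $x^*$ is not flat, then the convergence is in norm.
\item Let the satellites be arbitrary, let $x^*$ be a flat point, and let $\eta>0$. Then there is a pivot $\Omega_{m+1}\subseteq B[x^*,\eta]$, with more than one point, such that $x^*$ is the unique solution and every point of $\Omega_{m+1}\setminus\{x^*\}$ is trapped. Moreover, for no orbit with $x^0\neq x^*$ do the means $\frac1n\sum_{k<n}x^k$ converge in norm to $x^*$.
\end{enumerate}
\end{Thm}

\begin{Thm}\label{thm:sets}
\begin{enumerate}[(i)]
\item Fix bounded strictly convex satellites, each with more than one point. Algorithm \ref{alg:CR} converges in norm for all admissible data with these satellites if and only if no point outside $\bigcup_{i=1}^m\Omega_i$ is flat.
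\item Fix a bounded pivot. Algorithm \ref{alg:CR} converges in norm for all admissible data with this pivot if and only if
\begin{itemize}
\item every support point of $\Omega_{m+1}$ is a point of continuity, when $m=1$;
\item $\Omega_{m+1}$ is compact, when $m\geq2$.
\end{itemize}
If the condition fails, then there are bounded strictly convex satellites, with nonempty interiors and disjoint from the pivot, for which all points of a nonempty relatively open subset of the pivot are trapped.
\end{enumerate}
\end{Thm}

Call a nonempty closed convex set $C$ a \emph{partner} of $S$ if the distance between $S$ and $C$ is attained. Attainment is automatic when one of the sets is bounded.

\begin{Cor}\label{cor:CG}
Let $S\subseteq X$ be nonempty, closed and convex.
\begin{enumerate}[(i)]
\item The sequence $((P_CP_S)^kx)_k$ converges in norm for all partners $C$ and all $x\in X$ if and only if every boundary point of $S$ is a point of continuity.
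\item It converges in norm for all partners $C$ disjoint from $S$ and all $x\in X$ if and only if every support point of $S$ is a point of continuity.
\end{enumerate}
If the condition in (i) or (ii) fails, then there is a bounded partner $C$ of the corresponding kind, with more than one point, such that the sequence converges in norm for exactly one $x\in C$.
\end{Cor}

The next example shows that strictly convex satellites can have flat points, and that flatness depends on the satellites jointly.

\begin{expl}\label{ex}
Let $q\geq2$ and $X:=\R\oplus Y_1\oplus\dots\oplus Y_q$, where each $Y_l$ is $\ell_2$. Let $T_i$ act as the identity on $\R\oplus Y_i$ and as $\operatorname{diag}(1,\frac12,\frac13,\dots)$ on every other $Y_l$. Since $T_i$ is injective, the bounded sets
\[
S_i:=\{x:\|T_ix\|\leq1,\ \|x\|\leq2\},\qquad i\in\{1,\dots,q\},
\]
are strictly convex. If $y$ is a boundary point of $S_i$, then $\|T_iy\|=1$ or $\|y\|=2$. If also $u_n\wto0$ and $d(y+u_n,S_i)\to0$, then expanding the corresponding square gives $T_iu_n\to0$ or $u_n\to0$. In both cases the component of $u_n$ in $\R\oplus Y_i$ tends to $0$. Hence, with all $q$ sets as satellites, no point outside them is flat, and norm convergence is guaranteed.

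Now take as satellites any nonempty subfamily which omits some $S_l$, and let $x^*:=(3,0,\dots,0)$. Its projection onto each $S_i$ is $y:=(1,0,\dots,0)$. The standard basis $(u_n)$ of $Y_l$ satisfies $\|y+u_n\|=\sqrt2$ and $\|T_i(y+u_n)\|\to1$ for $i\neq l$. So \eqref{eq:flat} holds and $x^*$ is flat.
\end{expl}

\begin{remark}
\begin{enumerate}[(i)]
\item Theorem \ref{thm:sets}(ii), with $m=1$ and the pivot $S_1$ of Example \ref{ex}, gives two disjoint bounded strictly convex bodies for which alternating projections need not converge in norm.
\item The two conditions in Corollary \ref{cor:CG} differ. Let $S:=\{x\in\ell_2:\|x\|_1\leq1\}$. Its support points have $\|y\|_1=1$, and a sequence in $S$ which converges coordinatewise to such a point converges in $\ell_1$, hence in $\ell_2$. But $0$ is a boundary point and not a point of continuity. So every disjoint partner gives norm convergence, while some intersecting partner does not.
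\item A bounded $S$ satisfies the condition of Corollary \ref{cor:CG}(i) exactly when it is compact, or has nonempty interior and all its support points are points of continuity. This is a known description of the drop property from Banach space geometry \cite{Rolewicz,Lin}. We do not use this fact.
\end{enumerate}
\end{remark}

\subsection{A short comparison with earlier results}
First, Example \ref{ex} and Theorem \ref{thm:point}(ii) show that finite dimension cannot be deleted from \cite[Theorem 3.5]{CR}. By \cite[Lemma 4.7]{CR}, the maps $G_{\lambda,\gamma}$ with $\lambda,\gamma\in(0,1]$ still shorten every nonzero distance in the resulting pivot, if $\eta$ is small. Nevertheless, their iterates converge in norm from only one point of it.

Second, Corollary \ref{cor:CG} gives the weakest hypothesis on one set which can replace compactness in \cite{CG}, or uniform convexity in the two-set case of \cite{GPR}.

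Third, in the counterexamples known to us \cite{Hundal,MR,Kopecka,BMR,BT2} all the sets are chosen for the purpose, and the failure is established for particular starting points. The closest precedent for our statement about means is \cite{BT2}. The closest precedent for the case $m\geq2$ of Theorem \ref{thm:sets}(ii) is the example for averaged projections in \cite{BMR}, which corresponds to Hundal's two sets as satellites and the pivot $X$.

\section{Preparatory results}\label{sec:aux}

\begin{Lem}\label{lem:rect}
Let $x\in X$.
\begin{enumerate}[(i)]
\item If $u_n\wto0$, then $\Phi(x+u_n)\to\Phi(x)$ if and only if \eqref{eq:flat} holds.
\item If $\Phi\leq\Phi(x)$ on a neighborhood of $x$, then $x\in\Int\bigcap_{i=1}^m\Omega_i$.
\end{enumerate}
\end{Lem}
\begin{proof}
Put $r_i:=\Id-P_i$. For $u\in X$ we have $r_i(x+u)-r_i(x)=P_ix+u-P_i(x+u)$. Hence $\ip{r_i(x)}{r_i(x+u)}\geq\|r_i(x)\|^2+\ip{r_i(x)}{u}$ by \eqref{eq:Kol}, and expanding the squares gives
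\begin{equation}\label{eq:rect}
\sum_{i=1}^m\beta_i\|r_i(x+u)-r_i(x)\|^2\leq2\bigl(\Phi(x+u)-\Phi(x)-\ip{\nabla\Phi(x)}{u}\bigr).
\end{equation}
Since $d(P_ix+u,\Omega_i)\leq\|r_i(x+u)-r_i(x)\|$, this proves the ``only if'' part of (i). The ``if'' part follows from $d(x+u,\Omega_i)\leq d(x,\Omega_i)+d(P_ix+u,\Omega_i)$ and weak lower semicontinuity.

In (ii) we have $\nabla\Phi(x)=0$, so \eqref{eq:rect} shows that each $r_i$ is constant near $x$. Then $\frac12\|r_i\|^2$ is constant near $x$, and its gradient $r_i$ vanishes there.
\end{proof}

The next inequality is standard for projected gradient steps; compare \cite[Lemma 2.3]{BeckTeboulle}.

\begin{Lem}\label{lem:step}
Let $x,z\in\Omega_{m+1}$, $\lambda,\gamma\in[0,1]$ and $p:=G_{1,\gamma}(x)$. Then
\begin{equation}\label{eq:step}
\|p-z\|^2\leq\|x-z\|^2+2\gamma\bigl(\Phi(z)-\Phi(p)\bigr).
\end{equation}
Moreover, $\|p-x\|^2\leq2(\Phi(x)-\Phi(p))$ and $\Phi(G_{\lambda,\gamma}(x))\leq\Phi(x)$.
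\end{Lem}
\begin{proof}
By \eqref{eq:Kol},
\[
2\gamma\ip{\nabla\Phi(x)}{p-z}\leq2\ip{x-p}{p-z}=\|x-z\|^2-\|x-p\|^2-\|p-z\|^2 .
\]
Since $\Phi$ is convex and $\nabla\Phi$ is nonexpansive, $\Phi(p)-\Phi(z)\leq\ip{\nabla\Phi(x)}{p-z}+\frac12\|p-x\|^2$. These two inequalities give \eqref{eq:step}. The other assertions are trivial if $\gamma=0$. Otherwise they follow by taking $z=x$ and using the convexity of $\Phi$.
\end{proof}

\begin{Lem}\label{lem:unif}
For admissible data, $\wh P_{i,k}\to P_i$ uniformly on $\Omega_{m+1}$ for each $i\in\{1,\dots,m\}$.
\end{Lem}
\begin{proof}
Let $R$ be the diameter of $\Omega_i\cup\Omega_{m+1}$. Being strictly convex with more than one point, $\Omega_i$ contains a ball $B[b,r]$ with $r>0$. Fix $x\in\Omega_{m+1}$, and put $p:=P_ix$ and $T:=\sum_jw_{i,j}P_{\Omega_{i,j}}$. By induction, $\|y^t-p\|\leq R$ for all $t$.

Write $y:=y^t$, $\tau:=\tau_{i,t}$, $D:=d(y,\Omega_i)$ and $s:=\max_jd(y,\Omega_{i,j})$. If $s>0$, then for each $j$
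\[
\frac{ry+sb}{r+s}=\frac{r}{r+s}P_{\Omega_{i,j}}y+\frac{s}{r+s}\Bigl(b+\frac rs\bigl(y-P_{\Omega_{i,j}}y\bigr)\Bigr)\in\Omega_{i,j}.
\]
Hence $D\leq s\|y-b\|/r\leq2Rs/r$, which also holds if $s=0$. With $c:=(r/2R)^2\min_jw_{i,j}$, we obtain from \eqref{eq:Kol}
\[
\|Ty-p\|^2\leq\|y-p\|^2-cD^2,\qquad \ip{x-p}{Ty-p}\leq\ip{x-p}{Ty-P_iy}\leq RD .
\]
Consequently
\begin{align*}
\|y^{t+1}-p\|^2&\leq\tau^2R^2+(1-\tau)\bigl(\|y^t-p\|^2-cD^2+2\tau RD\bigr)\\
&\leq(1-\tau)\|y^t-p\|^2+\tau^2R^2(1+1/c).
\end{align*}
The constants do not depend on $x$. Since $\tau_{i,t}\to0$ and $\sum_t\tau_{i,t}=\infty$, it follows that $\|y^t-p\|\to0$ uniformly in $x$.
\end{proof}

We turn to the construction. The first step finds coordinates in which $\Phi$ is almost constant in the ``horizontal'' directions $e_n$ and is larger above the horizontal subspace than at the origin.

\begin{Lem}\label{lem:frame}
Let $F:X\to\R$ be convex and Lipschitz on bounded sets, with $F(0)=0$ and $0\notin\Int\{F\leq0\}$. Suppose that $u_n\wto0$, $\|u_n\|\to1$ and $\limsup F(u_n)\leq0$. Then there is an orthonormal sequence $\nu,e_0,e_1,\dots$ such that $\limsup F(e_n)\leq0$ and
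\[
F(y+t\nu)>0\qquad\text{for all } t>0\text{ and } y\in E:=\overline{\operatorname{span}}\{e_n:n\geq0\}.
\]
\end{Lem}
\begin{proof}
Let $L:=\{F\leq0\}\cap B[0,1]$. Choose $q_s\notin L$ with $q_s\to0$, and let $\xi_s$ be the unit vector in the direction of $q_s-P_Lq_s$. By \eqref{eq:Kol}, $\ip{\xi_s}{y}\leq\|P_Lq_s\|\leq\|q_s\|$ for all $y\in L$. Passing to a subsequence, assume that $\xi_s\wto\xi$.

Suppose that $e_0,\dots,e_{n-1}$, all orthogonal to $\xi$, have been chosen. Choose $s_n\geq n$ so that the projection of $\xi_{s_n}$ onto their span has norm at most $2^{-n}$. By \eqref{eq:orth} there is a unit vector $e_n$, orthogonal to $\xi,\xi_{s_0},\dots,\xi_{s_n},e_0,\dots,e_{n-1}$, within $2^{-n}$ of some $u_l$ with $l\geq n$. Then $\limsup F(e_n)\leq0$ and $\|P_E\xi_{s_n}\|\leq2^{-n}$.

Let $Y:=E^\perp$. The set $P_Y(L)$ is convex and weakly compact, and it contains $0$. It is not a neighborhood of $0$ in $Y$, because $\|P_Y\xi_{s_n}\|\to1$ while
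\[
\sup_{y\in L}\ip{P_Y\xi_{s_n}}{P_Yy}\leq\|q_{s_n}\|+2^{-n}\to0 .
\]
By Baire's theorem, a closed convex absorbing subset of a Banach space is a neighborhood of $0$. Hence there is a unit vector $\nu\in Y$ with no positive multiple in $P_Y(L)$. If $F(y+t\nu)\leq0$ for some $y\in E$ and $t>0$, then a small positive multiple of $y+t\nu$ lies in $L$, contrary to the choice of $\nu$.
\end{proof}

\begin{Lem}\label{lem:chain}
Let $(e_n)_{n\geq0}$ be orthonormal. There are integers $0=n(0)\leq n(1)\leq\cdots$ tending to infinity and vectors $a_0,a_1,\dots$ such that
\begin{enumerate}[(i)]
\item $a_j$ lies in the closed convex hull of $\{0\}\cup\{e_n:n\geq n(j)\}$, $\|a_j\|\leq\frac13$, and $\|a_j\|\to\frac13$;
\item $\ip{a_l}{a_j}>0$ for all $l$ and $j$;
\item $\ip{a_l}{a_j-a_{j+1}}\leq0$ whenever $l\geq j$.
\end{enumerate}
The numbers $n(j)$ and $\ip{a_j}{e_n}$ do not depend on the orthonormal sequence.
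\end{Lem}
\begin{proof}
The unit vectors $v_n:=\sum_{i\geq n}2^{-(i-n+1)/2}e_i$ satisfy $v_n=(e_n+v_{n+1})/\sqrt2$ and $e_n\perp v_{n+1}$. Put
\[
\omega(n,\phi):=\sin\phi\;e_n+\cos\phi\;v_{n+1}\qquad(0\leq\phi\leq\pi/4),
\]
so that $\omega(n,0)=\omega(n+1,\pi/4)$. The coordinates of $\omega(n,\phi)$ are nonnegative, those with index greater than $n$ are positive, and their sum is $\sin\phi+(1+\sqrt2)\cos\phi<3$.

For $n=0,1,\dots$ in turn, list the vectors $\omega\bigl(n,\frac\pi4(1-i2^{-n})\bigr)$, $i=0,\dots,2^n-1$. Call the resulting sequence $\omega_0,\omega_1,\dots$, and let $n(j)$ be the value of $n$ at which $\omega_j$ is listed. The angle between $\omega_j$ and $\omega_{j+1}$ is $\alpha_j:=\frac\pi42^{-n(j)}$, and $\sum\alpha_j^2<\infty$. Therefore the numbers $\rho_j:=\frac13\prod_{i\geq j}\cos\alpha_i$ are positive and increase to $\frac13$. The vectors $a_j:=\rho_j\omega_j$ satisfy (i) and (ii).

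Let $\omega_j=\omega(n,\phi)$ with $n=n(j)$. Then $\omega_{j+1}=\omega(n,\phi-\alpha_j)$, and so
\[
a_{j+1}-a_j=\rho_{j+1}(\omega_{j+1}-\cos\alpha_j\;\omega_j)=\rho_{j+1}\sin\alpha_j\;\zeta,\qquad \zeta:=-\cos\phi\;e_n+\sin\phi\;v_{n+1}.
\]
Let $l\geq j$. If $n(l)=n$, then $\omega_l=\omega(n,\phi')$ with $\phi'\leq\phi$, and $\ip{\omega_l}{\zeta}=\sin(\phi-\phi')\geq0$. If $n(l)>n$, then $\ip{\omega_l}{\zeta}=\sin\phi\,\ip{\omega_l}{v_{n+1}}\geq0$. This proves (iii).
\end{proof}

Put $\kappa_j:=\min_{l\leq j}\ip{a_l}{a_{j+1}}>0$. For the rest of the paper we fix positive numbers $\sigma_j$ with
\begin{equation}\label{eq:sigma}
\sigma_j\leq\kappa_j^2/36,\qquad\sigma_{j+1}\leq\sigma_j/2 .
\end{equation}

\begin{Lem}\label{lem:model}
Let $\nu,e_0,e_1,\dots$ be orthonormal, let $h(x):=\ip{x}{\nu}$, and let $(a_j)$ be as in Lemma \ref{lem:chain}. Let $\frac16\geq\eps_0\geq\eps_1\geq\cdots$ be positive numbers tending to $0$, and let $\eps_{-1}:=1$. Put
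\[
b_j:=a_j+\eps_j\nu,\qquad K:=\Bigl\{\sum_{l\geq0}t_lb_l:\ t_l\geq0,\ \sum_{l\geq0}t_l\leq1\Bigr\}.
\]
\begin{enumerate}[(i)]
\item $K$ is a closed convex subset of $B[0,\frac12]$, and $h>0$ on $K\setminus\{0\}$. For all $x\in K$ and $j\geq0$ we have $\ip{x}{b_j}\geq0$ and $\ip{x}{a_j-a_{j+1}}\leq h(x)/\eps_{j-1}$.
\item For every $x\in K\setminus\{0\}$ there is $j$ such that $2\ip{x}{b_j}-\|x\|^2>2\sigma_j$.
\item There is a closed strictly convex set $\wh K$ with $K\subseteq\wh K\subseteq B[0,1]$ such that $h>0$ on $\wh K\setminus\{0\}$ and $\ip{x}{a_j-a_{j+1}}\leq2h(x)/\eps_{j-1}$ for all $x\in\wh K$ and $j\geq0$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) We have $\|b_l\|\leq\frac12$ and $b_l\wto0$. Hence $(t_l)\mapsto\sum t_lb_l$ is continuous from the weak$^*$ topology of $\ell_1=c_0^*$ to the weak topology, and $K$ is weakly compact. The two sign assertions follow from $h(b_l)=\eps_l$ and $\ip{b_l}{b_j}\geq\ip{a_l}{a_j}>0$.

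It suffices to check the last inequality for $x=b_l$. If $l\geq j$, its left side is nonpositive by Lemma \ref{lem:chain}(iii). If $l<j$, its left side is at most $1\leq\eps_l/\eps_{j-1}$.

(ii) Write $x=\sum t_lb_l$ and $c_l:=\ip{x}{b_l}$. Then $c_l\to0$ and $\|x\|^2=\sum t_lc_l$. Hence there is a last index $j$ with $c_j\geq\frac34\|x\|^2$. The terms with $l>j$ contribute at most $\frac34\|x\|^2$ to $\sum t_lc_l$, and $c_l\leq\|x\|$ for all $l$. It follows that $\sum_{l\leq j}t_l\geq\frac14\|x\|$. Therefore
\[
\tfrac34\|x\|^2>c_{j+1}\geq\kappa_j\sum_{l\leq j}t_l\geq\tfrac14\kappa_j\|x\| ,
\]
that is, $\|x\|>\kappa_j/3$. Thus $2c_j-\|x\|^2\geq\frac12\|x\|^2>\kappa_j^2/18\geq2\sigma_j$.

(iii) Let $E$ be the closed span of the $e_n$, and let $\eta_n:=\min\{\eps_j:j\geq0,\ n(j)\leq n\}>0$. Define
\begin{gather*}
Q(x):=\tfrac14\|x-P_Ex\|^2+\tfrac14\sum_{n\geq0}\eta_n\ip{x}{e_n}^2,\\
\wh K:=\bigl\{x:\ d(x,K)+Q(x)\leq\tfrac12h(x)\bigr\}.
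\end{gather*}
The quadratic form $Q$ is continuous and positive away from $0$. So $h>0$ on $\wh K\setminus\{0\}$. Also, $\wh K$ is a sublevel set of a continuous strictly convex function, and hence it is closed and strictly convex.

We have $Q(b_j)\leq\frac14\eps_j^2+\frac14\eps_j\|a_j\|^2\leq\frac12h(b_j)$, and so $K\subseteq\wh K$ by convexity. Let $x\in\wh K$ and $y:=P_Kx$. Then $\|x-y\|\leq\frac12h(x)\leq\frac12\|x\|$, which gives $\|x\|\leq1$ and $h(y)\leq\frac32h(x)$. By (i),
\[
\ip{x}{a_j-a_{j+1}}\leq h(y)/\eps_{j-1}+\|x-y\|\leq2h(x)/\eps_{j-1}.\qedhere
\]
\end{proof}

\section{Convergence and non-convergence analysis}\label{sec:proofs}

\begin{Lem}\label{lem:min}
Suppose that a solution $z$ exists. Let $(x^k)$ be a bounded sequence in $\Omega_{m+1}$ with $\|x^{k+1}-G_{\lambda_k,\gamma_k}(x^k)\|\to0$, where $\lambda_k,\gamma_k\in[0,1]$ and $\liminf\lambda_k\gamma_k>0$. Then $\Phi(x^k)\to\Phi(z)$.
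\end{Lem}
\begin{proof}
Put $F:=\Phi-\Phi(z)$ and $V:=\|\cdot-z\|^2+2F$. For $x\in\Omega_{m+1}$ and $p:=G_{1,\gamma}(x)$, Lemma \ref{lem:step} gives
\[
V(p)\leq\|x-z\|^2+2(1-\gamma)F(p)\leq V(x)-2\gamma F(x).
\]
By convexity, $V(G_{\lambda,\gamma}(x))\leq V(x)-2\lambda\gamma F(x)$. Since $F$ and $V$ are Lipschitz on bounded sets, there is $c>0$ such that, as $k\to\infty$,
\[
V(x^{k+1})\leq V(x^k)-cF(x^k)+o(1),\qquad F(x^{k+1})\leq F(x^k)+o(1).
\]
For each fixed $N$ it follows that
\[
cNF(x^k)\leq c\sum_{l=k-N}^{k-1}F(x^l)+o(1)\leq\sup_lV(x^l)+o(1).
\]
Let $k\to\infty$ and then $N\to\infty$.
\end{proof}

The next lemma is the source of all our lower bounds. An orbit pursues a target $z_j$ until its objective value drops below a threshold $\theta_j$. At that moment the target can be replaced by $z_{j+1}$ at almost no cost.

\begin{Lem}\label{lem:barrier}
Suppose that $0$ is the unique solution, and put $F:=\Phi-\Phi(0)$. Let $z_j\in\Omega_{m+1}\cap B[0,1]$, and let $\theta_j>0$ satisfy $\theta_0\leq\frac19$ and $\theta_{j+1}\leq\theta_j/9$. Assume that for all $j\geq0$
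\begin{gather}
F(z_j)\leq\theta_j^2,\label{eq:B1}\\
\ip{x}{z_j-z_{j+1}}\leq\sigma_j/4\quad\text{whenever }x\in\Omega_{m+1}\text{ and }F(x)<\theta_j.\label{eq:B2}
\end{gather}
Define
\[
U_j(x):=\|x\|^2-2\ip{x}{z_j}+4\theta_jF(x)+\sigma_j .
\]
Let $x^0\in\Omega_{m+1}$ satisfy $\delta:=-\frac12U_{j_0}(x^0)>0$ for some $j_0$. Then every orbit starting at $x^0$ has $\|x^k\|\geq\delta$ for all $k$. If, in addition, $\ip{x}{z_j}\geq0$ for all $x\in\Omega_{m+1}$ and all $j$, then $\limsup_n\|\frac1n\sum_{k<n}x^k\|\geq\delta/2$.
\end{Lem}
\begin{proof}
We claim that for $x\in\Omega_{m+1}$ and $\lambda,\gamma\in[0,1]$,
\begin{align}
F(x)<\theta_j\ &\Longrightarrow\ U_{j+1}(x)\leq U_j(x),\label{eq:switch}\\
F(x)\geq\theta_j\ &\Longrightarrow\ U_j(G_{\lambda,\gamma}(x))\leq U_j(x).\label{eq:keep}
\end{align}
The first implication follows from \eqref{eq:B2}, \eqref{eq:sigma} and $F(x)\geq0$. Since $U_j$ is convex, it suffices to prove the second for $p:=G_{1,\gamma}(x)$. By \eqref{eq:step} with $z=z_j$,
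\[
U_j(p)-U_j(x)\leq2\gamma\bigl(F(z_j)-F(p)\bigr)+4\theta_j\bigl(F(p)-F(x)\bigr).
\]
If $F(p)\geq F(z_j)$, both terms are nonpositive. Otherwise $0\leq F(p)<F(z_j)\leq\theta_j^2$, and the right side is at most $2\theta_j^2+4\theta_j(\theta_j^2-\theta_j)\leq0$. This proves the claim.

Fix an orbit starting at $x^0$. If $x^k\neq0$, then $F(x^k)>0$, and we can define
\[
j(k):=\min\{j\geq j_0:F(x^k)\geq\theta_j\}.
\]
We show by induction that $x^k\neq0$ and $U_{j(k)}(x^k)\leq-2\delta$. Note that $U_j(0)=\sigma_j>0$ for every $j$. Hence $x^0\neq0$, and \eqref{eq:switch}, applied for $j_0\leq j<j(0)$, settles the case $k=0$. If the assertion holds for $k$, then \eqref{eq:keep} gives $U_{j(k)}(x^{k+1})\leq-2\delta$, so $x^{k+1}\neq0$. Since $F(x^{k+1})\leq F(x^k)$, we have $j(k+1)\geq j(k)$. Applying \eqref{eq:switch} for $j(k)\leq j<j(k+1)$ completes the induction.

All terms of $U_j(x^k)$ other than the inner product are nonnegative. Therefore
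\begin{equation}\label{eq:lower}
\|x^k\|\geq\ip{x^k}{z_{j(k)}}\geq\delta\qquad\text{for all }k .
\end{equation}

We turn to the means. If $j(k)$ is eventually constant, the assertion follows from \eqref{eq:lower}. Otherwise the number $N_j$ of indices $k$ with $j(k)\leq j$ is finite and tends to infinity with $j$. By \eqref{eq:lower} and the additional assumption, for large $j$,
\[
\Bigl\|\frac1{N_j}\sum_{k<N_j}x^k\Bigr\|\geq\frac1{N_j}\sum_{k<N_j}\ip{x^k}{z_j}\geq\delta\,\frac{N_j-N_{j-1}}{N_j}.
\]
So it suffices to show that $N_j\geq2N_{j-1}$ infinitely often. If this is false, then $N_j=O(2^j)$. When $j(k)=j>j_0$ we have $F(x^k)<\theta_{j-1}\leq9^{-j}$, and Lemma \ref{lem:step} gives $\|x^{k+1}-x^k\|\leq\sqrt2\cdot3^{-j}$. Hence $\sum_k\|x^{k+1}-x^k\|<\infty$ and the orbit converges in norm. Since $F(x^k)\to0$, its limit is $0$. This contradicts \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
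(i) For admissible data the iterates stay in the bounded pivot, and Lemma \ref{lem:unif} gives $\|x^{k+1}-G_{\lambda_k,\gamma_k}(x^k)\|\to0$. By Lemma \ref{lem:min} and weak lower semicontinuity, every weak cluster point is the unique solution $x^*$. So $x^k\wto x^*$.

Along an orbit, the distance to each solution is nonincreasing by \eqref{eq:step}. So Lemma \ref{lem:min} applies again and all weak cluster points are solutions. These two facts imply weak convergence to a solution $x^*$ \cite[Theorem 5.5]{BC}.

In both cases $\Phi(x^k)\to\Phi(x^*)$. By Lemma \ref{lem:rect}(i), the sequence $u_k:=x^k-x^*$ satisfies \eqref{eq:flat} at $x^*$. If $x^*$ is not flat, then either $u_k\to0$, as required, or $B[x^*,r]\subseteq\bigcap_{i=1}^m\Omega_i$ for some $r>0$. The latter is impossible for admissible data, so we are then dealing with an orbit. For $x\notin\Omega_i$, apply \eqref{eq:Kol} with $y:=x^*+r(x-P_ix)/d(x,\Omega_i)$ to get
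\[
\|P_ix-x^*\|^2\leq\|x-x^*\|^2-2r\,d(x,\Omega_i).
\]
This also holds for $x\in\Omega_i$. By convexity and the nonexpansiveness of $P_{m+1}$,
\[
\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\geq2r\lambda_k\gamma_k\sum_{i=1}^m\beta_id(x^k,\Omega_i)\geq2r\|x^{k+1}-x^k\| .
\]
Thus the orbit has finite length and converges in norm.

(ii) By Lemma \ref{lem:rect}(i) there is a sequence $u_n\wto0$ with $\|u_n\|\to c>0$ and $\limsup\Phi(x^*+u_n)\leq\Phi(x^*)$. By convexity, multiplying it by a constant in $(0,1]$ preserves the last property, so we may assume that $c\leq\eta$. The similarity $x\mapsto(x-x^*)/c$, applied to all the sets, maps orbits to orbits. We may therefore assume that $x^*=0$ and $c=1$, and look for a pivot in $B[0,1]$.

Put $F:=\Phi-\Phi(0)$. By Lemma \ref{lem:rect}(ii), Lemma \ref{lem:frame} applies. Let $\nu$, $(e_n)$ and $E$ be as in that lemma. For $t\in(0,1]$ the number
\[
\mu(t):=\inf\{F(y+s\nu):\ y\in E\cap B[0,1],\ t\leq s\leq1\}
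\]
is positive, because the infimum is attained by weak compactness. Let $M\geq1$ be a Lipschitz constant of $F$ on $B[0,1]$. Starting from $\eps_{-1}:=1$, define
\[
\theta_j:=\min\Bigl\{\mu\Bigl(\frac{\eps_{j-1}\sigma_j}{8}\Bigr),\ \frac{\sigma_j}{4M},\ \frac{\eps_{j-1}}{9}\Bigr\},\qquad\eps_j:=\frac{\theta_j^2}{2M}.
\]
Since $\eps_j\leq\theta_j\leq\eps_{j-1}/9$, these sequences meet the requirements of Lemmas \ref{lem:model} and \ref{lem:barrier}.

For each $n$ only finitely many $j$ satisfy $n(j)\leq n$. Hence we can replace $(e_n)$ by a subsequence such that $F(e_n)\leq\theta_j^2/2$ whenever $n\geq n(j)$. We leave $E$ and $\mu$ unchanged. Apply Lemma \ref{lem:model} to this subsequence, and set
\[
\Omega_{m+1}:=K,\qquad z_j:=b_j .
\]
Every $x\in K\setminus\{0\}$ has $h(x)>0$ and $F(x)\geq\mu(h(x))>0$. So $0$ is the unique solution.

By Lemma \ref{lem:chain}(i) and convexity, $F(a_j)\leq\theta_j^2/2$. Hence $F(b_j)\leq\theta_j^2/2+M\eps_j=\theta_j^2$, which is \eqref{eq:B1}. If $x\in K$ and $F(x)<\theta_j$, then $h(x)<\eps_{j-1}\sigma_j/8$ by the definition of $\mu$. By Lemma \ref{lem:model}(i),
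\[
\ip{x}{b_j-b_{j+1}}\leq h(x)/\eps_{j-1}+h(x)\leq\sigma_j/4 ,
\]
which is \eqref{eq:B2}.

Finally, $4\theta_jF\leq4\theta_jM\leq\sigma_j$ on $K$. So Lemma \ref{lem:model}(ii) shows that every $x^0\in K\setminus\{0\}$ satisfies $U_j(x^0)<0$ for some $j$. Since also $\ip{x}{b_j}\geq0$ on $K$, both conclusions of Lemma \ref{lem:barrier} hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
Suppose that sets as in the definition of admissible data have a trapped point $x^0$. Take $m_i=1$, a common steering sequence and $\lambda_k=\gamma_k=1$. By Remark \ref{rem:orbit}, Algorithm \ref{alg:CR} started at $x^0$ stays away from the solution, which is its weak limit. Hence it does not converge in norm. For necessity it is therefore enough to produce a trapped point.

(i) Sufficiency is Theorem \ref{thm:point}(i). Necessity is Theorem \ref{thm:point}(ii), with $\eta$ smaller than the distance from the flat point to the satellites.

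(ii) Write $C:=\Omega_{m+1}$. The iterates lie in $C$ and converge weakly to the solution $x^*$. If $C$ is compact, they converge in norm. If $m=1$, then $\nabla\Phi(x^*)=x^*-P_1x^*\neq0$, so $x^*$ is a support point of $C$. This proves sufficiency.

Suppose that the condition fails. Then some point of $C$ is not a point of continuity; for $m\geq2$ this follows from weak sequential compactness. After a similarity we may assume that this point is $0$, and that there are $u_n\in C$ with $u_n\wto0$ and $\|u_n\|\to1$. If $m=1$, we take it to be a support point and choose a unit vector $\nu$ such that $h:=\ip{\cdot}{\nu}\leq0$ on $C$. If $m\geq2$, let $\nu$ be any unit vector and again put $h:=\ip{\cdot}{\nu}$. Choose $R\geq1$ with $\|x\|<R$ for all $x\in C$.

Starting from $\eps_{-1}:=1$, choose $\theta_j\in(0,\eps_{j-1}/9]$ so small that
\begin{equation}\label{eq:choice}
\sqrt{2\theta_j/\beta_1}+4\theta_j/\eps_{j-1}\leq\sigma_j/4,
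\end{equation}
and put $\eps_j:=\theta_j^2/(6R)$. By \eqref{eq:orth} there is an orthonormal sequence $(e_n)$, orthogonal to $\nu$, with $d(e_n,C)\leq\eps_j$ whenever $n\geq n(j)$. Let $a_j$, $b_j$ and $\wh K$ be as in Lemma \ref{lem:model}, and put $z_j:=P_Ca_j$. By Lemma \ref{lem:chain}(i) and convexity, $\|z_j-a_j\|\leq\eps_j$. Also $\|z_j\|\leq\frac13$, because $0\in C$.

Let $Jx:=x-2h(x)\nu$ be the reflection in $\nu^\perp$, and define
\[
\Omega_1:=\frac{R}{\beta_1}\nu+\wh K,\qquad\Omega_i:=J\Bigl(\frac{R}{1-\beta_1}\nu+\wh K\Bigr)\quad(2\leq i\leq m).
\]
These sets are bounded and strictly convex, with more than one point. They lie in $\{|h|\geq R\}$, so they do not meet $C$. For $t>0$ we have
\[
\tfrac12d(x,t\nu+\wh K)^2=\tfrac12t^2-t\,h(x)+\psi_t(x),\qquad\psi_t(x):=\min_{y\in\wh K}\bigl\{\tfrac12\|x-y\|^2+t\,h(y)\bigr\},
\]
and $\psi_t$ is nonnegative and vanishes exactly at $0$. Hence $F:=\Phi-\Phi(0)$ is given by
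\[
F(x)=\begin{cases}\psi_R(x)-R\,h(x),&m=1,\\[2pt]
\beta_1\psi_{R/\beta_1}(x)+(1-\beta_1)\psi_{R/(1-\beta_1)}(Jx),&m\geq2.\end{cases}
\]
For $m\geq2$ the linear terms have cancelled, which is why no support point is needed. In both cases $F\geq\beta_1\psi_{R/\beta_1}$ on $C$, so $0$ is the unique solution.

We check the hypotheses of Lemma \ref{lem:barrier}. Since $h(a_j)=0$ and $Ja_j=a_j$, the choice $y=b_j$ gives $F(a_j)\leq\frac12\eps_j^2+2R\eps_j\leq3R\eps_j$. Moreover, $\|\nabla\Phi(0)\|\leq\sum_i\beta_id(0,\Omega_i)\leq2R$, so $F$ is $3R$-Lipschitz on $B[0,1]$. Thus $F(z_j)\leq6R\eps_j=\theta_j^2$, which is \eqref{eq:B1}.

Let $x\in C$ and $F(x)<\theta_j$. Then some $y\in\wh K$ satisfies $\frac12\beta_1\|x-y\|^2+R\,h(y)<\theta_j$. By Lemma \ref{lem:model}(iii) and \eqref{eq:choice},
\begin{align*}
\ip{x}{z_j-z_{j+1}}&\leq\|x-y\|+\ip{y}{a_j-a_{j+1}}+2\eps_j\\
&\leq\sqrt{2\theta_j/\beta_1}+2\theta_j/\eps_{j-1}+2\eps_j\leq\sigma_j/4,
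\end{align*}
which is \eqref{eq:B2}.

Finally, $U_j(z_j)\leq-\|z_j\|^2+4\theta_j^3+\sigma_j$, and the right side tends to $-\frac19$. So for large $j$ the relatively open set $\{x\in C:U_j(x)<0\}$ is nonempty. By Lemma \ref{lem:barrier}, all its points are trapped.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:CG}]
Take $m=1$, $\Omega_1:=S$ and $\Omega_2:=C$. After its first step, a sequence of alternating projections is an orbit with $\lambda_k=\gamma_k=1$. A solution exists because $C$ is a partner.

A point $x$ is flat if and only if $x\notin\Int S$ and $P_Sx$ is not a point of continuity of $S$. As $x$ ranges over $X\setminus\Int S$, the point $P_Sx$ ranges over the boundary of $S$. As $x$ ranges over $X\setminus S$, it ranges over the support points. So the condition in (i) says that there is no flat point, and the condition in (ii) says that there is none outside $S$. All the assertions now follow from Theorem \ref{thm:point}, where for (ii) we take $\eta<d(x^*,S)$.
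\end{proof}

\begin{remark}
Apart from Lemma \ref{lem:rect}, the proof of Theorem \ref{thm:point}(ii) uses only that $\Phi$ is convex with a nonexpansive gradient. Let $f$ be any such function. Suppose that $x^*\notin\Int\{f\leq f(x^*)\}$, and that $f(x^*+u_n)\to f(x^*)$ for some $u_n\wto0$ with $\|u_n\|\not\to0$. Then the same proof, applied to $c^{-2}f(x^*+c\,\cdot)$, gives the conclusion of Theorem \ref{thm:point}(ii) for the relaxed projected gradient method for $f$.

If $X$ is infinite-dimensional, one can take for $f$ a nonzero continuous linear functional. With $\lambda_k=1$ the method is then the proximal point algorithm for the sum of $f$ and the indicator function of the pivot. This gives a version of G\"uler's example \cite{Guler} in which, for step sizes in $(0,1]$, the minimizer is the only starting point of the domain from which the iterates converge to it in norm.
\end{remark}

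\end{document}
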